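# How Much Data Does Value-Weighted Unlearning Need? Sharp Exponents for KNN-Shapley Weights under Random Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Value-Weighted Unlearning (DVWU), proposed by He, Yang and Chang, fully unlearns records of negative value and keeps part of the influence of the others. With KNN-Shapley values it outperforms retraining in experiments. We determine how much data this advantage requires, and how far a better weighting function can reduce the requirement.

In our model, inputs are uniform on a torus of fixed dimension, the true label is constant on each of $J$ grid cells, and labels are flipped with probability $\tau\in(0,1/2)$. There are $n=J^{\kappa+o(1)}$ records, with $\kappa>1$, and a validation set of at least proportional size. A fixed fraction of the records is deleted at random.

For logistic regression on cell indicators, we find the exact exponent above which the largest possible gain over retraining is obtained for every labeling. It is $1/\tau$ for the best rule that fully unlearns negative values. It is an explicit number in $[2,17/8)$ for the best monotone function of the values. A local vote, in contrast, needs only $\kappa>1$. The same exponents hold for the nearest-neighbor classifier. When the deleted fraction is large enough, we also find the exact limiting worst-case share of inputs that DVWU's logistic model misclassifies. This share tends to $1/2$ as $\kappa\downarrow1$, although retraining is consistent.

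## 1. Introduction

Deleting training records usually costs accuracy. He, Yang and Chang [1] propose to reduce this cost by weighting each deletion according to the value of the record. A record of negative value is considered harmful and is fully unlearned, while a record of positive value is only partly unlearned. In their experiments, the variants based on KNN-Shapley values [2] beat retraining, including on noisy and imbalanced data. Their theorems bound the distance to the retrained model, but do not say when the weights help.

A KNN-Shapley value averages over training subsets of all sizes. Small subsets cannot resolve fine structure, so a correct label can look harmful to them. The following example shows how long this effect lasts.

**Motivation Example:** Divide a circle into $J$ equal arcs, labeled by the repeating pattern $(+,-,-,-)$. Draw $n=J^\kappa$ uniform records and flip 5% of the labels. For every $\kappa>1$, a local vote identifies almost all flipped labels as $J\to\infty$. By Corollary 1 below, however, a typical correctly labeled minority record has value
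$$\bigl(0.045\,(\kappa-8.25)+o(1)\bigr)\frac{\log J}{n}.$$
Even with $J^7$ records in each arc, DVWU treats almost all of these records as harmful, and it gains nothing over retraining on the minority arcs.

The cause could be the threshold at zero or the values themselves. This leads to our research question:

*How much data does DVWU need to obtain its full gain over retraining, and how much of that requirement can a different weighting function remove?*

In the grid model of Section 3, our contributions are the following.

- We prove a multiscale formula for KNN-Shapley values under uniform inputs. Its error bound holds uniformly over all binary label distributions (Theorem 1).
- Every rule that fully unlearns negative values loses a constant share of the attainable gain on some labeling if $\kappa<1/\tau$. This exponent is sharp, and it equals 20 at 5% noise (Theorem 2).
- Moving the threshold lowers the exponent to an explicit $\kappa_1\in[2,17/8)$. No monotone weighting function does better, even one chosen separately for each class with knowledge of the true labels (Theorem 3).
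- For a sufficiently large deleted fraction, we find the exact limiting worst-case error of DVWU as a function of $\kappa$, including the point at which it vanishes (Theorem 4).

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the formula for the values, and Section 5 derives the limits of DVWU. Section 6 concludes. Proofs are in the Appendix.

## 2. Related Work

### 2.1. Machine Unlearning

Guo et al. [3] and Sekhari et al. [4] obtain certified unlearning from a Newton step and random perturbation. DVWU [1] inserts weights into this step. Regehr, Kamath and Lowy [5] give nearly tight bounds on the excess convex risk of certified outputs. We study a different quantity, namely the accuracy of the unperturbed iterate that [1] keeps for prediction. Our lower bounds therefore arise from the weights and involve no certification noise.

### 2.2. Data Value Assessment

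Jia et al. [2] derive the exact recursion for KNN-Shapley values from which we start.

The closest earlier work is that of Yang et al. [6]. They observe empirically that zero is a poorly calibrated threshold for these values, attribute this to small training subsets, and propose a truncated valuation. We quantify that mechanism and determine when recalibration can repair it.

Wang et al. [7] show that Shapley values can be no better than guessing when the utility function is unrestricted. Bai and Zhi [8] bound the coverage obtained by selecting top-scoring points. Our lower bounds concern the actual KNN utility, on independent samples with polynomially many records in each cell. Recent asymptotic analyses treat dataset valuation [9] and finite population limits of $n$ times the Shapley value [10]. In our setting that product has order $\log n$, and the distribution changes with $n$. To our knowledge, neither the uniform formula nor the exponents below were known.

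Three classical ideas are used. Detecting wrong labels by a local vote goes back to Wilson [11]. Comparing ball averages with a dyadic martingale is a standard technique in harmonic analysis [12]. Lemma 2 is a switching argument in the style of Doob's upcrossing inequality.

## 3. Problem Setting

### 3.1. Data and Deletion Requests

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ carry the Euclidean distance, and divide it into $J=2^{dk}$ dyadic *cells* of side $2^{-k}$. A *labeling* is a function $\sigma:\mathbb T^d\to\{\pm1\}$ that is constant on cells.

A record $z=(x,y)$ has $x$ uniform. Independently of $x$, it is *clean*, $y=\sigma(x)$, with probability $1-\tau$. Otherwise it is *flipped*, $y=-\sigma(x)$. We assume $0<\tau<1/2$ and write
$$h=1-2\tau .$$

The training set $\mathcal D^0$ has $n$ independent records. The validation set has $N$ further independent records from the same distribution, with $n=O(N)$.

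There are $T$ deletion rounds of size $m=\lfloor\rho n/T\rfloor$, where $0<\rho<1$. In round $t$, the request $\mathcal M^t$ consists of the first $m$ records of $\mathcal D^{t-1}$, and $\mathcal D^t=\mathcal D^{t-1}\setminus\mathcal M^t$. By exchangeability, this is uniformly random deletion.

The parameters $d,\tau,\rho,T$ and the number of neighbors $K$ are fixed. Limits are taken as
$$k\to\infty,\qquad \frac{\log n}{\log J}\to\kappa\in(1,\infty).$$

### 3.2. Data Values and Weighting Rules

Given a validation record $(x',y')$, order the training records by distance from $x'$. Let $a_r$ indicate whether the $r$-th has label $y'$. By [2, Theorem 1], the Shapley values of the KNN utility satisfy
$$\phi_n=\frac{a_n}{n},\qquad \phi_r=\phi_{r+1}+\frac{a_r-a_{r+1}}{\max(r,K)}.\tag{1}$$
The *KNN-Shapley value* $q_i$ of record $i$ is the average of its values over the validation set.

A record of $\mathcal M^t$ is valued either in $\mathcal D^0$ (static valuation) or in $\mathcal D^{t-1}$ (dynamic valuation). We write $n_i$ for the size of the set used. The results of Section 5 hold for both choices.

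A *weighting rule* assigns a weight $v_i\in[0,1]$ to each requested record, where $v_i=1$ means full unlearning. A rule may be randomized, and it may depend on all the data and on $\sigma$.

**Definition 1.** For $\alpha\in[0,1]$, an *$\alpha$-sign rule* has $v_i=1$ when $q_i<0$, and $v_i\le\alpha$ when $q_i\ge0$. A rule is *monotone* if $q_i<q_j$ implies $v_i\ge v_j$ for any two records with the same label that are requested in the same round.

The rule of [1] gives weight $1$ to negative values, weight $0$ to zero values, and weight $\alpha q^+_{\min}/q_i$ to positive values. Here $q^+_{\min}$ is the smallest positive initial value. With static values this is an $\alpha$-sign rule. With dynamic values and weights capped at one, it is a $1$-sign rule. Its limit as $\alpha\downarrow0$ is the $0$-sign rule $v_i=\mathbf 1\{q_i<0\}$.

### 3.3. One-Step Newton Update

Let $Q(x)$ be the cell containing $x$. We use logistic regression on cell indicators, with $w\in\mathbb R^J$ and
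$$\ell(w,z)=\log\bigl(1+e^{-yw_{Q(x)}}\bigr),\qquad L(w;\mathcal D)=\frac1{|\mathcal D|}\sum_{z\in\mathcal D}\ell(w,z)+\frac\lambda2\|w\|^2,$$
where $\lambda>0$ and $\lambda J\to0$. Starting from the minimizer $w^0$ of $L(\cdot;\mathcal D^0)$, the weighted Newton formula of [1] is
$$w^t=w^{t-1}+\frac{1}{n-tm}\bigl[\nabla^2L(w^{t-1};\mathcal D^t)\bigr]^{-1}\sum_{z_i\in\mathcal M^t}v_i\bigl(\nabla\ell(w^{t-1},z_i)+\lambda w^{t-1}\bigr).\tag{2}$$

Let $(x,y)$ be an independent test record, let $Q=Q(x)$, and put $\operatorname{sig}(u)=1/(1+e^{-u})$. Define
$$\mathrm{Acc}=\mathbb E\operatorname{sig}(yw^T_Q),\qquad \mathrm{Err}=\Pr[\sigma(x)w^T_Q\le0].$$
Thus $\mathrm{Acc}$ is the expected probability assigned to the test label, which is the notion of utility in [2]. The quantity $\mathrm{Err}$ is the expected share of inputs on which the model fails to predict the true label.

For $c,f\in[0,1]^T$, set $\zeta_0=\log\frac{1-\tau}{\tau}$ and
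$$\zeta_t=\zeta_{t-1}+\frac{\rho}{T-t\rho}\Bigl[\tau f_t(1+e^{\zeta_{t-1}})-(1-\tau)c_t(1+e^{-\zeta_{t-1}})\Bigr],\qquad \Lambda(c,f)=\zeta_T.\tag{3}$$

**Lemma 1.** *Let $c_t$ and $f_t$ be the average weights of the clean and the flipped records of $\mathcal M^t$ in the test cell $Q$, with empty averages set to zero. Then*
$$\sigma(x)w_Q^T-\Lambda(c,f)\to0$$
*in probability, uniformly over labelings and rules. The corresponding margin after retraining tends to $\zeta_0>0$. The function $\Lambda$ is continuous, strictly decreasing in each $c_t$, and strictly increasing in each $f_t$. Also, $\Lambda(\mathbf 1,\mathbf 1)=\zeta_0$.*

Retraining therefore has $\mathrm{Err}\to0$ and limiting accuracy $A_{\rm re}=\tau+h(1-\tau)$. The largest limiting accuracy of any rule is
$$A^*=\tau+h\operatorname{sig}\Lambda(\mathbf 0,\mathbf 1)>A_{\rm re}.$$
It is attained by the *ideal weights*, which are $1$ on flipped records and $0$ on clean records. We measure a rule by the share of this improvement that it obtains:
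$$\mathrm{Gain}=\frac{\mathrm{Acc}-A_{\rm re}}{A^*-A_{\rm re}}
=\frac{\mathbb E\operatorname{sig}\Lambda(c,f)-\operatorname{sig}\zeta_0}{\operatorname{sig}\Lambda(\mathbf 0,\mathbf 1)-\operatorname{sig}\zeta_0}+o(1).\tag{4}$$

## 4. A Multiscale Formula for Data Values

The first theorem allows an arbitrary conditional distribution of the labels.

**Theorem 1.** *Let the $n\ge\max(K,2^d)$ training records and the $N$ validation records be independent and identically distributed, with $x$ uniform on $\mathbb T^d$ and $y\in\{\pm1\}$. Let $\eta(x)=\mathbb E[y\mid x]$, and let $\eta_j(x)$ be the average of $\eta$ over the dyadic cube of side $2^{-j}$ containing $x$. With $k_n=\lfloor d^{-1}\log_2n\rfloor$,*
$$\mathbb E\left|\,2nq_1-d\log2\sum_{j=0}^{k_n-1}\eta_j(x_1)\bigl(y_1-\eta_j(x_1)\bigr)\right|\le C\left(\sqrt{\log n}+\sqrt{n/N}\right),$$
*where $C$ depends only on $d$ and $K$.*

Every spatial scale receives the same weight in this sum. Additional data adds finer scales, but does not remove the contribution of the coarse ones.

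In the grid model, let $u_j$ be the average of $\sigma$ over dyadic cubes of side $2^{-j}$. Define
$$g(u)=u-hu^2,\qquad g^*=\max_{[-1,1]}g=\begin{cases}1-h,&h\le1/2,\\ 1/(4h),&h\ge1/2.\end{cases}$$
The following two functions are constant on cells:
$$Z^{\rm c}=\frac1k\sum_{j<k}g(\sigma u_j)+(\kappa-1)(1-h),\qquad 
Z^{\rm f}=\frac1k\sum_{j<k}g(-\sigma u_j)-(\kappa-1)(1+h).\tag{5}$$

**Corollary 1.** *For a requested record, put $Z_i=2n_iq_i/(h\log J)$. Let $Z_i^*=Z^{\rm c}(x_i)$ if the record is clean, and $Z_i^*=Z^{\rm f}(x_i)$ otherwise. Then $\mathbb E|Z_i-Z_i^*|\to0$, uniformly in $i$ and $\sigma$.*

## 5. Limits of DVWU for the One-Step Newton Update

Besides $1/\tau$, two exponents govern the results:
$$\kappa_0=1+\frac{g^*}{1+h},\qquad \kappa_1=\frac{3+h+g^*}{2}.$$
They satisfy $1<\kappa_0<2\le\kappa_1<\min(17/8,\,1/\tau)$. For $\tau\ge1/4$ they reduce to $\kappa_0=1/(1-\tau)$ and $\kappa_1=2$. Table 1 lists them at the noise levels used in [1].

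**Table 1.** Critical exponents $\kappa$, where $n=J^{\kappa+o(1)}$.

| Noise rate $\tau$ | Sign rules have $\mathrm{Err}\to0$ ($\kappa_0$) | Best monotone rule has full gain ($\kappa_1$) | Best sign rule has full gain ($1/\tau$) |
|---|---|---|---|
| 0.05 | 1.146 | 2.089 | 20 |
| 0.15 | 1.210 | 2.029 | 6.667 |
| 0.25 | 1.333 | 2 | 4 |

### 5.1. Sign-Based Weighting

**Theorem 2.** *For $1<\kappa<1/\tau$, let $\beta_\kappa\in(0,1)$ solve $\beta+h\beta^2=2\tau(\kappa-1)$.*

*(a) If $1<\kappa<1/\tau$, then every $\alpha$-sign rule, for any $\alpha\in[0,1]$, satisfies*
$$\limsup\ \min_\sigma\mathrm{Gain}\le\frac{1+\beta_\kappa}{2}<1.$$

*(b) If $\max\{\kappa_0,1/(2\tau)\}<\kappa<1/\tau$, then the $0$-sign rule has $\min_\sigma\mathrm{Gain}\to(1+\beta_\kappa)/2$.*

*(c) If $\kappa>1/\tau$, then the $0$-sign rule has $\min_\sigma\mathrm{Gain}\to1$.*

The required sample size grows as the data become cleaner. Formula (5) explains why. A clean record earns only $g(1)=2\tau$ at each scale inside its cell, but it can lose nearly $2-2\tau$ at each coarser scale.

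### 5.2. Optimal Monotone Weighting

**Theorem 3.**

*(a) If $1<\kappa<\kappa_1$, there is a constant $\gamma>0$ such that every monotone rule has $\limsup\min_\sigma\mathrm{Gain}\le1-\gamma$.*

*(b) If $\kappa>\kappa_1$, the monotone rule*
$$v_i=\mathbf 1\left\{q_i<-h\Bigl(\frac1{\kappa_1}-\tau\Bigr)\frac{\log n}{n_i}\right\}\tag{6}$$
*has $\min_\sigma\mathrm{Gain}\to1$.*

Rule (6) uses $\tau$, but neither $J$ nor $\sigma$. Below $\kappa_1$, the order of the values is itself wrong. On some labeling, a constant fraction of flipped records outranks a constant fraction of clean records with the same label.

**Remark 1.** Both lower bounds are due to the valuation. Following the idea of [11], replace $q_i$ by $y_i$ times the sum of the validation labels in the ball of volume $(\log n)/n$ around $x_i$. For $\kappa>1$, with probability tending to one, this ball lies inside one cell and contains a diverging number of validation records. The sign of the score then shows whether $y_i$ is flipped, again with probability tending to one. The $0$-sign rule for this score agrees with the ideal weights on all but $o(n)$ records in expectation. By Lemma 1, it has $\min_\sigma\mathrm{Gain}\to1$ for every $\kappa>1$.

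### 5.3. Worst-Case Error Compared with Retraining

Below $\kappa_0$, a sign rule can unlearn the clean records of a cell while keeping the flipped ones. The next theorem determines how much of the input space this can affect.

**Theorem 4.** *Consider any $\alpha$-sign rule.*

*(a) If $\kappa>\kappa_0$, then $\max_\sigma\mathrm{Err}\to0$.*

*(b) If $1<\kappa<\kappa_0$, then*
$$\limsup\ \max_\sigma\mathrm{Err}\le\frac{1-b_\kappa}{2},\qquad b_\kappa=\frac{1-\sqrt{1-4h(1+h)(\kappa-1)}}{2h}.$$

*(c) If $1<\kappa<\kappa_0$ and $\Lambda(\mathbf 1,\alpha\mathbf 1)<0$, then $\max_\sigma\mathrm{Err}\to(1-b_\kappa)/2>0$. The condition on $\Lambda$ holds whenever $(1-\rho)^{1-\alpha}<\tau/(1-\tau)$.*

Part (c) applies to the static rule of [1] for every $\alpha<1$, once $\rho$ is close enough to one. Its worst-case error tends to $1/2$ as $\kappa\downarrow1$. Retraining after the same requests has error tending to zero.

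### 5.4. Extension to the Nearest-Neighbor Classifier

The exponents $1/\tau$ and $\kappa_1$ are not specific to logistic regression or to probabilistic predictions. Suppose that each requested record is erased independently with probability $v_i$, and that the nearest surviving record supplies the prediction.

**Theorem 5.** *Let $\kappa>1$. Under every weighting rule, the ordinary test accuracy of this classifier is at most $A^*_{\rm NN}+o(1)$, where*
$$A^*_{\rm NN}=\tau+\frac{h(1-\tau)}{1-\rho\tau}.$$
*This bound is attained, uniformly in $\sigma$, by the $0$-sign rule if $\kappa>1/\tau$ and by rule (6) if $\kappa>\kappa_1$. The worst-case accuracy is asymptotically bounded away from $A^*_{\rm NN}$ for every sign rule if $\kappa<1/\tau$, and for every monotone rule if $\kappa<\kappa_1$.*

## 6. Conclusion

In the grid model, the sample requirement of DVWU has two separate sources. The threshold at zero forces the exponent $1/\tau$. The best monotone weighting function lowers it to $\kappa_1\in[2,17/8)$, and a local valuation lowers it to $1$. Recomputing the values after each round changes none of these exponents.

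The analysis has limitations. The results are asymptotic and worst-case over labelings, and they do not cover $\kappa$ exactly at a threshold. The lower bounds extend to any family of distributions containing our examples. The matching upper bounds, however, use uniform inputs, fixed dimension, symmetric noise and random requests. Rules that are neither sign-based nor monotone in the values remain open.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Constants $C$ depend only on $d$ and $K$. For $\xi\in\mathbb T^d$, let $V(\xi)$ be the volume of the ball of radius $|\xi|$. Then $V(\xi)\asymp|\xi|^d$, and $V(\xi)$ is uniform on $[0,1]$ when $\xi$ is uniform. Define
$$\bar\eta_s(x)=\frac1s\int_{V(\xi)\le s}\eta(x+\xi)\,d\xi,\qquad \Gamma_s(x)=s\int_{V(\xi)>s}\frac{\eta(x+\xi)}{V(\xi)^2}\,d\xi .$$
Both are bounded by one in absolute value.

**Step 1: validation noise.** Fix a location $x'$. Let $r_i$ be the rank of $x_i$ by distance from $x'$, and let $R=\max(r_1,K)$. Summing (1) gives
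$$\phi_{r_1}=\frac{a_{r_1}}R-\sum_{j>R}\frac{a_j}{j(j-1)}.$$
Substitute $a_{r_i}=(1+y'y_i)/2$ and average over the validation records $(x'_l,y'_l)$. This yields
$$2nq_1=1+\frac nN\sum_{l=1}^Ny'_l\,G_K(x'_l),\qquad G_K(x')=\frac{y_1}{R}-\sum_{i:\,r_i>R}\frac{y_i}{r_i(r_i-1)}.$$

The rank $r_1$ is uniform on $\{1,\dots,n\}$, and $|G_K|\le2/r_1$. Hence $\mathbb EG_K^2\le7/n$. Also $G_K=G_1$ unless $r_1<K$, so $n\mathbb E|G_K-G_1|\le4K$. Bounding the variance conditionally on the training set gives
$$\mathbb E\left|2nq_1-n\int\eta(x')G_1(x')\,dx'\right|\le C+\sqrt{7n/N}.\tag{7}$$

**Step 2: training noise.** Let $W=a+\mathrm{Bin}(n-a,u)$, where $a\in\{1,2\}$ and $\mu=nu\ge1$. Then $\mathbb E|W-\mu|\le3\sqrt\mu$. Since $W$ stochastically dominates $\mathrm{Bin}(n,u)$, we have $\Pr[W<\mu/2]\le e^{-\mu/8}$. Applying the mean value theorem on $\{W\ge\mu/2\}$, we get
$$\mathbb E\left|\frac1W-\frac1\mu\right|\le C\mu^{-3/2},\qquad \mathbb E\left|\frac1{W(W-1)}-\frac1{\mu^2}\right|\le C\mu^{-5/2}\quad(\text{the latter for }a=2).\tag{8}$$

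Fix $x'$ and put $U_i=V(x_i-x')$. Condition on $z_1$, and suppose that $U_1=s\ge1/n$. Then $r_1\sim1+\mathrm{Bin}(n-1,s)$. Given also $z_i$ with $U_i>s$, we have $r_i\sim2+\mathrm{Bin}(n-2,U_i)$. By (8), replacing $G_1(x')$ with
$$\frac{y_1}{ns}-\sum_{i\ge2}\frac{y_i\mathbf 1\{U_i>s\}}{(nU_i)^2}$$
has conditional expected error at most
$$C(ns)^{-3/2}+Cn\int_s^1(nu)^{-5/2}du\le C(ns)^{-3/2}.$$

The terms of the last sum are independent. The sum has variance at most $n\int_s^1(nu)^{-4}du\le(ns)^{-3}$. Its mean is $(n-1)\Gamma_s(x')/(n^2s)$, which is within $1/(n^2s)\le(ns)^{-3/2}$ of $\Gamma_s(x')/(ns)$. Therefore
$$\mathbb E\left[\,\Bigl|nG_1(x')-\frac{y_1-\Gamma_s(x')}{s}\Bigr|\ \Big|\ z_1\right]\le Cn(ns)^{-3/2}.$$

The right side has integral at most $C$ over $s\in[1/n,1]$. The event $U_1<1/n$ contributes at most $2$ to $\mathbb E|nG_1(x')|$. Together with (7), this shows that $\mathbb E|2nq_1-\Psi|\le C+\sqrt{7n/N}$, where
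$$\Psi=\int_{V(\xi)\ge1/n}\eta(x_1+\xi)\,\bigl(y_1-\Gamma_{V(\xi)}(x_1+\xi)\bigr)\frac{d\xi}{V(\xi)}.\tag{9}$$

**Step 3: balls and dyadic cubes.** Put $s_j=2^{-dj}$ and $\Delta_i=\eta_i-\eta_{i-1}$, and define
$$e_j=\sum_{i\ge1}2^{-|i-j|}\|\Delta_i\|_1 .$$
The $\Delta_i$ are orthogonal, so $\sum_i\|\Delta_i\|_1^2\le\sum_i\|\Delta_i\|_2^2\le1$. Young's inequality gives $\sum_je_j^2\le9$. Hence
$$\sum_{j<k_n}e_j\le3\sqrt{k_n}.\tag{10}$$

Since $\Delta_i$ is constant on cubes of side $2^{-i}$, we have $\|\Delta_i(\cdot+\xi)-\Delta_i\|_1\le C2^i|\xi|\,\|\Delta_i\|_1$. Summing over $i\le j$ gives
$$\|\eta_j(\cdot+\xi)-\eta_j\|_1\le Ce_j\qquad\text{if }V(\xi)\le s_j.\tag{11}$$

Let $s\in[s_{j+1},s_j]$, and let $p_s$ be the uniform density on the centered ball of volume $s$. It satisfies $\|p_s(\cdot+\xi)-p_s\|_1\le C2^j|\xi|$. The function $\Delta_i$ has integral zero on each dyadic cube of side $2^{1-i}$. In the convolution $p_s*\Delta_i$, we may therefore subtract on each such cube the translate of $p_s$ to its center. This gives $\|p_s*\Delta_i\|_1\le C2^{j-i}\|\Delta_i\|_1$. Writing $\eta=\eta_j+\sum_{i>j}\Delta_i$ and using (11), we obtain
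$$\|\bar\eta_s-\eta_j\|_1\le Ce_j\qquad\text{for }s\in[s_{j+1},s_j].\tag{12}$$

Integration by parts gives $\Gamma_s=s\eta_0-\bar\eta_s+2s\int_s^1\bar\eta_u\,u^{-2}du$. Thus
$$\Gamma_s-\eta_j=s(\eta_0-2\eta_j)-(\bar\eta_s-\eta_j)+2s\int_s^1(\bar\eta_u-\eta_j)\frac{du}{u^2}.$$
For $l\le j$ and $u\in[s_{l+1},s_l]$, (12) gives $\|\bar\eta_u-\eta_j\|_1\le C\sum_{i=l}^je_i$. This interval has mass at most $C2^{l-j}$ under the measure $2s\,du/u^2$. Consequently,
$$\|\Gamma_s-\eta_j\|_1\le C\Bigl(2^{-j}+\sum_{i\le j}2^{i-j}e_i\Bigr)\qquad\text{for }s\in[s_{j+1},s_j].\tag{13}$$

**Step 4: summing over scales.** The region $1/n\le V\le s_{k_n}$ contributes at most $2d\log2$ to $|\Psi|$. Split the rest of (9) into the shells $s_{j+1}<V\le s_j$ for $0\le j<k_n$. Each shell has mass $d\log2$ under $d\xi/V(\xi)$.

On shell $j$, replace $\Gamma_{V(\xi)}(x_1+\xi)$ by $\eta_j(x_1)$. By (10), (11) and (13), the total expected error is at most $C\sqrt{k_n}$. Shell $j$ then contributes $y_1-\eta_j(x_1)$ times
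$$\int_{s_{j+1}<V\le s_j}\eta(x_1+\xi)\frac{d\xi}{V(\xi)}=\bar\eta_{s_j}(x_1)-\bar\eta_{s_{j+1}}(x_1)+\int_{s_{j+1}}^{s_j}\bar\eta_s(x_1)\frac{ds}s.$$
By (12), this is within $Ce_j$ of $(d\log2)\,\eta_j(x_1)$ in $L^1$. Summing with (10) completes the proof. ∎

### A.2. Proofs of Lemma 1 and Corollary 1

**Lemma 1.** Since $n/J\to\infty$, the numbers of clean and flipped records of $\mathcal M^t$ in $Q$ are $(1+o_P(1))(1-\tau)m/J$ and $(1+o_P(1))\tau m/J$. The same holds for $\mathcal D^t$ with $n-tm$ in place of $m$. The laws of these counts do not depend on $\sigma$ or on the rule.

The objective separates over cells. In the coordinate $\zeta=\sigma(x)w_Q$, the part belonging to $Q$, multiplied by $J$, is
$$(1-\tau+o_P(1))\log(1+e^{-\zeta})+(\tau+o_P(1))\log(1+e^{\zeta})+\tfrac12\lambda J\zeta^2 .$$
Its minimizer tends to $\zeta_0$, both for $\mathcal D^0$ and for $\mathcal D^T$.

Write $p=\operatorname{sig}\zeta$. A clean record has loss derivative $-(1-p)$, and a flipped record has derivative $p$. Both have second derivative $p(1-p)$. For $\zeta$ in a compact set, the increment in (2) is therefore
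$$\frac{m}{n-tm}\cdot\frac{\tau pf_t-(1-\tau)(1-p)c_t+o_P(1)}{p(1-p)+o_P(1)},$$
uniformly in the weights. This differs from the increment in (3) by $o_P(1)$. The iterates of (3) are bounded over all $(c,f)$, so induction on $t\le T$ proves the convergence.

The right side of (3) is continuous. It is strictly increasing in $\zeta_{t-1}$ and $f_t$, and strictly decreasing in $c_t$. Finally, $\tau(1+e^{\zeta_0})=(1-\tau)(1+e^{-\zeta_0})=1$, which gives $\Lambda(\mathbf 1,\mathbf 1)=\zeta_0$. ∎

**Corollary 1.** Each set $\mathcal D^{t-1}$ is an independent sample of size between $(1-\rho)n$ and $n$, so Theorem 1 applies to it. We have $\eta_j=hu_j$, and hence $\eta_j(y-\eta_j)=h\,g(yu_j)$. Also $u_j=\sigma$ for $j\ge k$. Divide the formula of Theorem 1 by $h\log J=hdk\log2$, and use $k_{n_i}/k\to\kappa$. ∎

### A.3. Tools for Theorems 2–5

**Typical records.** Fix $\varepsilon>0$, and call a requested record *atypical* if $|Z_i-Z^*_i|>\varepsilon$. By Corollary 1, the expected number of atypical records is $o(n)$. The expected number in the independent test cell is therefore $o(n/J)$. Using the counts from A.2, we obtain the following fact.

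> (★) Uniformly in $\sigma$, atypical records form an $o_P(1)$ fraction of the clean records, and of the flipped records, of each $\mathcal M^t$ in $Q$.

**Range of the values.** Since $-(1+h)\le g\le g^*$ on $[-1,1]$, every labeling satisfies
$$Z^{\rm c}\ge2(\kappa\tau-1),\qquad Z^{\rm f}\le g^*-(\kappa-1)(1+h)=(1+h)(\kappa_0-\kappa).\tag{14}$$

**Periodic labelings.** Let $b\in(-1,1)$ be a dyadic rational. Choose $l$ and a labeling of a block of $2^{dl}$ cells with mean $b$. Repeat it in every dyadic cube of side $2^{l-k}$. We call the result the *pattern of mean $b$*. It has $u_j=b$ for all $j\le k-l$, so the averages in (5) equal $g(\pm\sigma b)+O(1/k)$. Its positive cells have total volume $(1+b)/2$.

**A martingale inequality.** For uniform $x$, the sequence $u_0(x),\dots,u_k(x)$ is a martingale in $[-1,1]$ that ends at $\sigma(x)\in\{\pm1\}$.

**Lemma 2.** *Let $b\in(0,1)$. Suppose that $\psi:[-1,1]\to\mathbb R$ satisfies $\psi(u)\le0$ for $u<b$, and $\psi(u)+\psi(-u)\le0$ for all $u$. Then, for every labeling,*
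$$\Pr\Bigl[\sum_{j<k}\psi(-\sigma u_j)>0\Bigr]\le\frac{1-b}2 .$$

*Proof.* For $\omega=\pm1$, put $S_j(\omega)=\sum_{i\le j}\psi(-\omega u_i)$, with $S_{-1}(\omega)=0$. By the second hypothesis, at most one of $S_j(1)$ and $S_j(-1)$ is positive. Set $\omega_{-1}=0$. Let $\omega_j$ be the sign whose sum $S_j$ is positive if there is one, and let $\omega_j=\omega_{j-1}$ otherwise.

If $\omega_j\ne\omega_{j-1}$, then $S_j(\omega_j)>0\ge S_{j-1}(\omega_j)$. Thus $\psi(-\omega_ju_j)>0$, and the first hypothesis gives $\omega_ju_j\le-b$.

Define $\Phi(0,u)=(1-b)/2$ and $\Phi(\pm1,u)=(1\pm u)/2$. Whenever $\omega_j\ne\omega_{j-1}$,
$$\Phi(\omega_j,u_j)\le\frac{1-b}2\le\Phi(\omega_{j-1},u_j).$$
The function $\Phi$ is affine in $u$, and $\omega_j$ is determined by $u_0,\dots,u_j$. Hence
$$\mathbb E\,\Phi(\omega_j,u_{j+1})=\mathbb E\,\Phi(\omega_j,u_j)\le\mathbb E\,\Phi(\omega_{j-1},u_j).$$
Iterating gives $\mathbb E\,\Phi(\omega_{k-1},\sigma)\le(1-b)/2$. The variable $\Phi(\omega_{k-1},\sigma)$ is nonnegative. On the event in the lemma, $\omega_{k-1}=\sigma$, so it equals one. ∎

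### A.4. Proof of Theorem 2

(a) Take a dyadic rational $b\in(\beta_\kappa,1)$ and the pattern of mean $-b$. Its positive cells have volume $(1-b)/2$. On them,
$$Z^{\rm c}\to2\tau(\kappa-1)-b-hb^2<0.$$
By (★), a sign rule has $c=\mathbf 1-o_P(1)$ on these cells. Hence $\Lambda(c,f)\le\Lambda(\mathbf 1,\mathbf 1)+o_P(1)=\zeta_0+o_P(1)$ there. On all other cells, $\Lambda(c,f)\le\Lambda(\mathbf 0,\mathbf 1)$. By (4), $\mathrm{Gain}\le(1+b)/2+o(1)$. Now let $b\downarrow\beta_\kappa$.

(b) Since $\kappa>1/(2\tau)$, we have $2\tau(\kappa-1)>h$. Choose $b\in(0,\beta_\kappa)$ with $b+hb^2\ge h$, and put
$$\psi(u)=u+hu^2-b-hb^2.$$
Then $\psi\le0$ on $[-1,b)$, and $\psi(u)+\psi(-u)=2(hu^2-b-hb^2)\le0$. By Lemma 2, for every labeling,
$$Z^{\rm c}\ge2\tau(\kappa-1)-b-hb^2>0$$
on cells of total volume at least $(1+b)/2$. On these cells, the $0$-sign rule has $c=o_P(1)$.

Since $\kappa>\kappa_0$, (14) and (★) give $f=\mathbf 1-o_P(1)$. The margin therefore tends to $\Lambda(\mathbf 0,\mathbf 1)$ on these cells, and it is at least $\zeta_0-o_P(1)$ on the others. Thus $\mathrm{Gain}\ge(1+b)/2-o(1)$, uniformly in $\sigma$. Let $b\uparrow\beta_\kappa$ and combine with (a).

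(c) If $\kappa>1/\tau$, then (14) bounds $Z^{\rm c}$ below by a positive constant and $Z^{\rm f}$ above by a negative constant. For small $\varepsilon$, the $0$-sign rule gives every typical record its ideal weight. Apply (★) and (4). ∎

### A.5. Proof of Theorem 3

(a) For $b_1,b_2\in(0,1)$, put
$$z_A=g(-b_1)+(\kappa-1)(1-h),\qquad z_B=g(b_2)-(\kappa-1)(1+h).$$
The supremum of $z_B-z_A$ is $g^*+3+h-2\kappa=2(\kappa_1-\kappa)>0$. Fix dyadic rationals $b_1,b_2$ with $z_A<z_B$, and let $\theta=(z_A+z_B)/2$.

Split the torus into two halves along its first coordinate. Use the pattern of mean $-b_1$ on the first half and the pattern of mean $b_2$ on the second. On each half, $u_j$ equals the mean of its pattern for all but $O(1)$ indices $j<k$.

Let $A$ be the union of the positive cells in the first half, and let $B$ be the union of the negative cells in the second. Their volumes are $(1-b_1)/4$ and $(1-b_2)/4$. Clean records in $A$ and flipped records in $B$ both have label $+1$. Moreover, $Z^{\rm c}\to z_A$ on $A$ and $Z^{\rm f}\to z_B$ on $B$.

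Let $p$ be the largest weight of a record in $\mathcal M^1$ with label $+1$ and $Z_i>\theta$, with $p=0$ if there is no such record. Take $\varepsilon=(z_B-z_A)/4$. For large $k$, monotonicity gives the following for typical records of $\mathcal M^1$:
$$v_i\ge p\ \text{ if the record is clean and in }A,\qquad v_i\le p\ \text{ if it is flipped and in }B.\tag{15}$$

By (★), $c_1\ge p-o_P(1)$ when $Q\subset A$, and $f_1\le p+o_P(1)$ when $Q\subset B$. The test cell is independent of $p$. Consider the cases $p\ge1/2$ and $p<1/2$. It follows that, with probability at least $\min(|A|,|B|)-o(1)$, either $c_1\ge1/3$ or $f_1\le2/3$.

On that event, strict monotonicity keeps $\Lambda(c,f)$ a fixed distance below $\Lambda(\mathbf 0,\mathbf 1)$. Equation (4) gives the claim.

(b) Rule (6) compares $Z_i$ with a threshold that tends to $\theta=2\kappa(\tau-1/\kappa_1)$. By (14) and the identity $g^*+1+h=2(\kappa_1-1)$,
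$$Z^{\rm c}-\theta\ge2\Bigl(\frac{\kappa}{\kappa_1}-1\Bigr)>0,\qquad \theta-Z^{\rm f}\ge2(\kappa_1-1)\Bigl(\frac\kappa{\kappa_1}-1\Bigr)>0.$$
For small $\varepsilon$ and large $k$, every typical record receives its ideal weight. Apply (★) and (4). ∎

### A.6. Proof of Theorem 4

On cells where $Z^{\rm f}$ is below a fixed negative constant, (★) gives $f=\mathbf 1-o_P(1)$. The margin there is at least $\zeta_0-o_P(1)$, so these cells contribute $o(1)$ to $\mathrm{Err}$.

(a) If $\kappa>\kappa_0$, this applies to all cells by (14).

(b) Put $b^*=\min\{1,1/(2h)\}$. The function $g$ increases on $[-1,b^*]$, and $g(b^*)=g^*$. For $1<\kappa<\kappa_0$, the number $b_\kappa$ is the solution in $(0,b^*)$ of $g(b)=(\kappa-1)(1+h)$.

Fix $b\in(0,b_\kappa)$ and put $\psi=g-g(b)$. Then $\psi\le0$ on $[-1,b)$, and $\psi(u)+\psi(-u)=-2hu^2-2g(b)\le0$. By Lemma 2,
$$Z^{\rm f}\le g(b)-g(b_\kappa)<0$$
outside a set of volume at most $(1-b)/2$. Hence $\mathrm{Err}\le(1-b)/2+o(1)$, uniformly in $\sigma$. Let $b\uparrow b_\kappa$.

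(c) Take a dyadic rational $b\in(b_\kappa,b^*)$ and the pattern of mean $-b$. On its positive cells,
$$Z^{\rm f}\to g(b)-g(b_\kappa)>0,\qquad Z^{\rm c}\to g(-b)+(\kappa-1)(1-h)<0.$$
The second inequality follows from $g(-b)\le-g(b)<-(\kappa-1)(1+h)$.

By (★), on these cells $c=\mathbf 1-o_P(1)$ and $f_t\le\alpha+o_P(1)$ for every $t$. Their margin is at most $\Lambda(\mathbf 1,\alpha\mathbf 1)+o_P(1)$, which is negative with probability tending to one. Thus $\mathrm{Err}\ge(1-b)/2-o(1)$. Let $b\downarrow b_\kappa$ and combine with (b).

It remains to check the sufficient condition. Take $c=\mathbf 1$ and $f=\alpha\mathbf 1$ in (3). Whenever $\zeta_{t-1}\le\zeta_0$, the bracket is at most $\alpha-1\le0$. Also,
$$\sum_{t=1}^T\frac\rho{T-t\rho}\ge\sum_{t=1}^T\log\frac{T-(t-1)\rho}{T-t\rho}=\log\frac1{1-\rho}.$$
By induction, $\zeta_T\le\zeta_0+(1-\alpha)\log(1-\rho)$. This is negative when $(1-\rho)^{1-\alpha}<\tau/(1-\tau)$. ∎

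### A.7. Proof of Theorem 5

List the training records by distance from the test point $x$, and fix an integer $l$. The first $l$ records have three properties.

1. They lie in the cell of $x$ with probability tending to one, because $n/J\to\infty$.
2. Their flip indicators are independent of all locations. Their indices form a uniform sample without replacement, so in the limit each is requested independently with probability $\rho$.
3. With probability tending to one, none of them is atypical.

To see the third property, consider the ball of volume $a/n$ around $x$. For fixed $a$, it contains an atypical record with probability $o(1)$, since there are $o(n)$ such records in expectation. It contains fewer than $l$ records with probability at most $l/a$, by Markov's inequality for the $l$-th uniform order statistic. Now let $a\to\infty$.

**Upper bound and attainment.** Stop the list at the first unrequested record. Its length is bounded in probability, so the three properties apply to it. Up to an event of probability $o(1)$, there are two cases. If every listed record is flipped, then every rule predicts $-\sigma(x)$. This case has limiting probability
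$$\sum_{j\ge0}(\rho\tau)^j(1-\rho)\tau=\frac{(1-\rho)\tau}{1-\rho\tau}.$$
Otherwise, the ideal weights predict $\sigma(x)$. The accuracy of any rule is therefore
$$A^*_{\rm NN}-h\Pr[\text{the ideal weights predict }\sigma(x)\text{ and the rule does not}]+o(1).\tag{16}$$
This proves the upper bound. It also proves both attainment claims, because in those ranges the rules give every typical record its ideal weight (A.4(c) and A.5(b)).

**Lower bounds.** For a union of cells $A$, let $F_A$ be the set of points in $A$ that satisfy three conditions:

- The two nearest records lie in the cell of the point.
- The nearest record is clean and belongs to $\mathcal M^1$.
- The second nearest record is flipped and unrequested.

Define $F'_B$ in the same way for a union of cells $B$, with "clean" and "flipped" exchanged. The ideal weights are correct on both sets. If the nearest record has weight $v$, the rule errs with probability $v$ on $F_A$ and with probability $1-v$ on $F'_B$. Put $\pi=\tau(1-\tau)(1-\rho)\rho/T$.

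Suppose that the rule is a sign rule and $\kappa<1/\tau$. Take the labeling from A.4(a), and let $A$ be its positive cells. Typical clean requested records in $A$ have weight one. The probability in (16) is thus at least $\mathbb E|F_A|-o(1)$, which tends to $\pi|A|>0$.

Suppose that the rule is monotone and $\kappa<\kappa_1$. Take the labeling, the sets $A,B$ and the variable $p$ from A.5(a). By (15), the probability in (16) is at least
$$\mathbb E\bigl[p|F_A|+(1-p)|F'_B|\bigr]-o(1)\ge\mathbb E\bigl[|F_A|\,|F'_B|\bigr]-o(1).$$
The last expectation is the probability that two independent test points fall in $F_A$ and $F'_B$, respectively. With probability tending to one, their pairs of nearest records are disjoint. The expectation therefore tends to $\pi^2|A||B|>0$. ∎
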